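# Optimal Stationary Policies for Semi-Markov Decision Processes with Deterministic Kernels Without Uniform Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klabjan and Adelman proved that a semi-Markov decision process with a deterministic kernel has an average cost optimal stationary deterministic policy if any state can be steered to any other with uniformly bounded cost and time. We keep their basic setting: continuous transitions, bounded continuous holding times, and cost plus holding time strictly unbounded and bounded away from zero. We replace the steering hypothesis in two ways. For lower semi-continuous costs, weak communication suffices, and it is necessary if their conclusion is to survive bounded perturbations of the cost. Now suppose that the cost is upper semi-continuous, the action sets are lower semi-continuous in the state, and every open set of actions moves the next state along an arc. Then no reachability hypothesis is needed. An optimal stationary deterministic policy exists whenever the optimal average cost is constant and, for continuous costs, whenever it is upper semi-continuous with finitely many values.

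## 1 Introduction

A semi-Markov decision process has a Dirac's transition law when the current state $x$ and action $a$ determine the next state $s(x,a)$. Klabjan and Adelman (2006) study such processes on Borel spaces, allowing holding times to vanish. Their main result, Theorem 11, gives a stationary deterministic policy that attains the minimum average cost $J^*$ from every initial state. (We use the numbering of their July 2004 preprint.) Its decisive hypothesis, Assumption A9, requires that every state can be reached exactly from every other state, with uniformly bounded cost and time.

The general existence theorems for weakly continuous kernels obtain such a policy from an optimality inequality or equation. In discrete time, Schäl (1993) and Feinberg, Kasyanov and Zadoianchuk (2012) derive the inequality from bounds on the relative discounted values. Feinberg, Kasyanov and Paliichuk (2025) give further sufficient conditions. The minimum pair method of Hernández-Lerma (1993) and Yu (2020) needs no such bounds. However, it yields a randomized policy, and it needs recurrence assumptions to cover all initial states.

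For deterministic systems, surveyed by Hernández-Lerma, Laura-Guarachi and Mendoza-Palacios (2023), there are also results with a state-dependent optimal cost. Renault (2011) constructs $\epsilon$-optimal plays under precompactness conditions. Borkar, Gaitsgory and Shvartsman (2019) describe limit values by linear programs and derive optimality conditions from dual solutions.

In this paper we prove two existence theorems. Neither uses an optimality inequality or a dual solution.

Theorem 4 keeps the regularity assumptions of Klabjan and Adelman and contains their Theorem 11. It replaces A9 by a weak communication condition that involves no bounds. This condition is equivalent to the validity of their conclusion for all nonnegative, bounded, lower semi-continuous perturbations of the cost.

Theorem 5 is the main result. It assumes an upper semi-continuous cost, lower semi-continuous action sets, and controls that can move the next state along arcs. In this class the conclusion of Theorem 11 holds *if and only if* the optimal average cost equals $J^*$ at every state. For continuous costs the theorem also covers multichain models whose optimal average cost is upper semi-continuous and finitely valued. It applies to models in which the optimality inequality has no finite solution bounded below and the optimal occupation measure cannot be reached. We know of no earlier general theorem that gives a stationary deterministic policy optimal at all states in that situation.

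Several ideas are borrowed. The occupation measure arguments of Section 3 follow Hernández-Lerma (1993) and Klabjan and Adelman (2006), and steering into an optimal set comes from the latter. Weak communication is classical for finite models, see Puterman (1994). Building a play from finite blocks is standard, see Renault (2011). To make such a play stationary, we store its counters in the state by perturbing the actions slightly. Information is hidden in small perturbations of actions by Bismut (1973) and by Barlo, Carmona and Sabourian (2009). Our decoder comes from a theorem of Krasinkiewicz (1996) and Levin (1996). The resulting policy is Borel but highly discontinuous.

Section 2 describes the model and Section 3 collects the linear programming tools. Section 4 proves the two theorems and gives examples.

## 2 Semi-Markov Control Model

The state space $X$ and the action space $A$ are Borel subsets of Polish spaces. The set $A(x)$ of admissible actions is nonempty, and $K=\{(x,a):a\in A(x)\}$ is Borel. A pair $(x,a)\in K$ has a finite expected cost $c(x,a)$, a finite mean holding time $\tau(x,a)$, and a successor $s(x,a)$. We write
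$$w=c+\tau,\qquad r_g=c-g\tau\quad(g\ge0).$$

**Definition 1.** A *policy* is a sequence of Borel stochastic kernels that choose an admissible action given the history. It is *stationary deterministic* if it always chooses $f(x)$ in state $x$, for a Borel function $f$. The set of these policies is $\Pi_{SD}$.

**Definition 2.** The *average cost* of a policy $\pi$ with initial distribution $\nu$ is
$$J(\pi,\nu)=\limsup_{n\to\infty}\frac{E^\pi_\nu\sum_{i<n}c(x_i,a_i)}{E^\pi_\nu\sum_{i<n}\tau(x_i,a_i)},$$
where a fraction with denominator zero is $+\infty$. Let $J(x)=\inf_\pi J(\pi,x)$ and $J^*=\inf_{\nu,\pi}J(\pi,\nu)$. A policy $\pi$ is *optimal* if $J(\pi,x)=J(x)$ for every $x$.

The conclusion of Theorem 11 of Klabjan and Adelman (2006) is that
$$\text{some } f\in\Pi_{SD}\text{ satisfies } J(f,x)=J(x)=J^*\text{ for every }x\in X. \tag{1}$$

**Definition 3.** A *trajectory* of length $n\le\infty$ is a sequence of states and actions with $a_i\in A(x_i)$ and $x_{i+1}=s(x_i,a_i)$ for $0\le i<n$. If $n<\infty$, it *ends* at $x_n$ and its *$g$-excess* is $\sum_{i<n}r_g(x_i,a_i)$. The *reachable set* $R(x)$ consists of the endpoints of all finite trajectories from $x$, including $x$ itself.

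## 3 Linear Programming and the Average Cost Criterion

### 3.1 Linear Program

We number the assumptions as Klabjan and Adelman do. Their growth condition A4 and their Assumption A9 are never used.

**Assumption A1.** *$w$ is lower semi-continuous on $K$.*

**Assumption A2.** *$c$ and $\tau$ are nonnegative and Borel.*

**Assumption A3.** *$w\ge1$.*

**Assumption A5.** *$J^*<\infty$.*

**Assumption A6.** *$s$ is continuous on $K$.*

**Assumption A7.** *$\tau$ is continuous and $\bar\tau=\sup_K\tau<\infty$.*

**Assumption A8.** *There are compact sets $K_j\uparrow K$ with $\inf_{K\setminus K_j}w\to\infty$.*

Here $\inf\emptyset=\infty$. We call A2, A3 and A6–A8 the *basic assumptions*, and **they are in force throughout**. By A8, the sets $K$, $X$ and $A(x)$ are $\sigma$-compact, and each sublevel set of $w$ lies in some $K_j$. In particular, the compactness clause in the original A1 follows from A1 as stated here.

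For a finite nonnegative measure $\mu$ on $K$, let $\hat\mu$ be its marginal on $X$. Call $\mu$ *balanced* if $\hat\mu(B)=\mu(s^{-1}(B))$ for all Borel $B\subseteq X$. The primal linear program is
$$\inf\Big\{\int c\,d\mu:\ \mu\text{ balanced},\ \int\tau\,d\mu=1,\ \int w\,d\mu<\infty\Big\}. \tag{2}$$

### 3.2 Results

We first recall two known theorems. The first is Theorem 35.46 in Kechris (1995).

**Theorem 1 (Arsenin, Kunugui).** Let $\Gamma\subseteq X\times A$ be Borel with $\sigma$-compact sections $\{a:(x,a)\in\Gamma\}$. Then the projection of $\Gamma$ on $X$ is Borel, and on it there is a Borel function whose graph lies in $\Gamma$.

Thus $\Pi_{SD}\ne\emptyset$, and an admissible Borel choice of actions on a Borel set of states extends to an element of $\Pi_{SD}$.

**Theorem 2 (Krasinkiewicz (1996), Levin (1996)).** On every compact metric space there is a continuous function $\phi$ into $[0,1]$ such that every continuum contained in a fiber of $\phi$ is hereditarily indecomposable.

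An *arc*, that is, a homeomorphic copy of $[0,1]$, is a decomposable continuum. Hence $\phi$ is constant on no arc. This is all we use of Theorem 2.

The next statement is in Theorems 4 and 5 of Klabjan and Adelman (2006), where A4 is also assumed. We reprove it because the lemmas are needed later.

**Theorem 3.** Under the basic assumptions, A1 and A5, program (2) is solvable and its value is $J^*$. Moreover,
$$\int r_{J^*}\,d\eta\ge0\quad\text{for every balanced }\eta\text{ with }\int w\,d\eta<\infty. \tag{3}$$

**Lemma 1.** Let $0\le g<\infty$.

(a) If an infinite trajectory from $x$ satisfies $\limsup_n n^{-1}\sum_{i<n}r_g(x_i,a_i)\le0$, then its average cost is at most $g$, and $J(x)\le g$.

(b) If $J(x)<g$, then the $g$-excesses of the finite trajectories from $x$ are unbounded below.

*Proof.* Let $C_n$ and $T_n$ be the sums of $c$ and $\tau$ over the first $n$ epochs. By A3, $C_n+T_n\ge n$.

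(a) We have $C_n\le gT_n+o(n)$. Hence $(1+g)T_n\ge n-o(n)$, and $C_n/T_n\le g+o(1)$. The trajectory is generated by the policy that, at epoch $n$, takes $a_n$ in state $x_n$ and follows a fixed element of $\Pi_{SD}$ in other states.

(b) Choose $\pi$ and $g'$ with $J(\pi,x)<g'<g$. For large $n$ we have $E^\pi_xC_n\le g'E^\pi_xT_n$. Therefore $E^\pi_xT_n\ge n/(1+g')$, and
$$E^\pi_x(C_n-gT_n)\le-\frac{(g-g')n}{1+g'}.$$
Almost every sample path is a trajectory, and the claim follows. □

The *occupation measure* of a possibly random trajectory of length $n$ is the average of the laws of $(x_i,a_i)$, $i<n$.

**Lemma 2.** Assume A1. Let $\eta_k$ be occupation measures of trajectories of lengths $n_k\to\infty$. Suppose that $\int c\,d\eta_k\le g_k\int\tau\,d\eta_k$, where $g_k\to g<\infty$. Then a subsequence converges weakly to a balanced probability measure $\eta$ on $K$ with $\int c\,d\eta\le g\int\tau\,d\eta$.

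*Proof.* The integrals $\int w\,d\eta_k$ are bounded, so the sequence is tight by A8. Prohorov's theorem gives a subsequential limit $\eta$. For bounded continuous $h$ on $X$, telescoping gives
$$\Big|\int\big(h(x)-h(s(x,a))\big)\,d\eta_k\Big|\le\frac{2\sup|h|}{n_k}.$$
By A6, $\eta$ is balanced. The inequality passes to the limit because $\tau$ is bounded and continuous, and $c=w-\tau$ is nonnegative and lower semi-continuous. □

**Lemma 3.** Let $\eta$ be a balanced probability measure with $\int c\,d\eta\le g\int\tau\,d\eta$, where $g<\infty$. There is a policy under which, with initial distribution $\hat\eta$, the process $(x_n,a_n)$ is stationary with marginal $\eta$. With positive probability, $\lim_n n^{-1}\sum_{i<n}r_g(x_i,a_i)\le0$.

*Proof.* Disintegrate $\eta(dx,da)=\hat\eta(dx)\varphi(da|x)$, changing $\varphi$ on a null set so that it is admissible everywhere. Under $\varphi$ the pairs form a Markov chain, and balance says that $\eta$ is invariant. By Birkhoff's theorem the limit exists almost surely and has mean $\int r_g\,d\eta\le0$. □

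*Proof of Theorem 3.* If $\mu$ is feasible, Lemma 3 applied to $\mu/\mu(K)$ gives a policy and an initial distribution with average cost $\int c\,d\mu$. Thus $J^*\le\int c\,d\mu$.

Conversely, choose $(\pi_k,\nu_k)$ with $J(\pi_k,\nu_k)<J^*+1/k$, and apply Lemma 2 to sufficiently long initial segments. The limit satisfies $\int c\,d\eta\le J^*\int\tau\,d\eta$, so $\int\tau\,d\eta>0$ by A3. Then $\eta/\int\tau\,d\eta$ is feasible and has cost at most $J^*$.

Finally, (3) is trivial if $\int\tau\,d\eta=0$, and otherwise follows by normalizing $\eta$. □

## 4 Optimal Policies for Dirac's Transition Laws

### 4.1 Weak Communication

The trajectories of length $n\ge1$ form a closed subset of $K^n$. Hence $\{(x,y):y\in R(x)\}$ is $\sigma$-compact, and so is each $R(x)$.

**Assumption A10.** *Every feasible solution $\mu$ of (2) satisfies*
$$\int_{\{(y,a):\,y\notin R(x)\}}\tau\,d\mu=0\quad\text{for every }x\in X. \tag{4}$$

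In a finite model with $\tau>0$, this says that every state lying on a cycle can be reached from every state. Assumption A9 gives $R(x)=X$ for all $x$, so it implies A10.

Call $c+h$ a *perturbation* of $c$ if $h$ is nonnegative, bounded and lower semi-continuous on $K$. A perturbation preserves the basic assumptions, A1 and the feasible set of (2). Under A1 it also preserves A5, by Theorem 3 and Lemma 3.

**Theorem 4.** Let the basic assumptions, A1 and A5 hold.

(a) If one optimal solution of (2) satisfies (4), then (1) holds.

(b) Assumption A10 holds if and only if (1) holds for every perturbation of $c$, with $J$ and $J^*$ computed for the perturbed cost.

*Proof.* We first prove (a). Let $\mu$ be the given solution, and put $\eta=\mu/\mu(K)$ and $r=r_{J^*}$. Then $\int r\,d\eta=0$.

*Step 1: almost every state is reachable from all states.* Fix $x$ and let $\Gamma=\{(y,a)\in K:y\in R(x)\}$. We have $\Gamma\subseteq s^{-1}(R(x))$, and by balance the two sets have the same measure. Hence for Borel $B$,
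$$\mu(\Gamma\cap s^{-1}(B))=\mu\big(s^{-1}(R(x)\cap B)\big)=\hat\mu(R(x)\cap B).$$
So the restriction of $\mu$ to $\Gamma$ is balanced, and by (4) it is feasible. Optimality forces $\int_{K\setminus\Gamma}c\,d\mu=0$. Together with (4) and A3, this gives $\hat\eta(R(x))=1$.

By Fubini's theorem there is a Borel set $Y$ with $\hat\eta(Y)=1$ such that $\{y:z\in R(y)\}$ has full measure for each $z\in Y$. This last set meets every $R(x)$. Therefore $Y\subseteq R(x)$ for every $x\in X$.

*Step 2: an optimal trajectory that is stationary.* We find a nonempty countable set $L\subseteq Y$ and an admissible $f$ on $L$ whose trajectories stay in $L$ and satisfy
$$\limsup_n n^{-1}\sum_{i<n}r(x_i,a_i)\le0. \tag{5}$$
Let $P$ be the law of the stationary process of Lemma 3. Almost surely all its states lie in $Y$.

Suppose first that $P(x_0=x_p)=0$ for all $p\ge1$. By stationarity, almost every path has pairwise distinct states. Lemma 3 gives such a path in $Y$ that satisfies (5). Let $L$ be its set of states and put $f(x_n)=a_n$.

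Suppose now that $D=\{x_0=x_p\}$ has positive probability for some $p\ge1$. Define
$$\eta_1(B)=E\Big[1_D\sum_{i<p}1_B(x_i,a_i)\Big].$$
This measure is balanced and $\eta_1\le p\eta$. Applying (3) to $p\eta-\eta_1$ gives $\int r\,d\eta_1\le0$. So there is a closed trajectory of positive length in $Y$ with nonpositive $J^*$-excess. Take a shortest one. Its states, apart from the endpoint, are distinct. Otherwise it would split into two shorter closed trajectories, one of which has nonpositive excess. Let $L$ be its set of states and let $f$ follow the cycle.

*Step 3: steering into $L$.* Let $L_0=L$ and
$$L_{n+1}=L_n\cup\{x:s(x,a)\in L_n\text{ for some }a\in A(x)\}.$$
By induction, $L_n$ and $s^{-1}(L_n)$ are $\sigma$-compact. By Step 1, $\bigcup_nL_n=X$. Theorem 1 gives a Borel $f$ on $L_{n+1}\setminus L_n$ with $s(x,f(x))\in L_n$. Every trajectory of the resulting policy enters $L$, so it satisfies (5). By Lemma 1(a), $J(f,x)\le J^*\le J(x)$, which proves (1).

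Next we prove (b). Sufficiency follows from (a) and Theorem 3. For necessity, suppose that (4) fails for a feasible $\mu$ and a state $x$. By inner regularity there is a compact $F\subseteq X\setminus R(x)$ with
$$\delta=\int1_F(y)\,\tau(y,a)\,d\mu>0.$$
Choose $M>\delta^{-1}\int c\,d\mu$ and let $h(y,a)=M\tau(y,a)1_{X\setminus F}(y)$. Then $c+h$ is a perturbation. Under it, every policy has average cost at least $M$ from $x$. On the other hand,
$$\int(c+h)\,d\mu=\int c\,d\mu+M(1-\delta)<M.$$
By Theorem 3, the perturbed model has $J^*<J(x)$, so (1) fails. □

### 4.2 Existence Without Communication

We now drop all reachability assumptions and impose two local conditions on the data.

**Assumption A11.** *$c$ is upper semi-continuous on $K$. The map $x\mapsto A(x)$ is lower semi-continuous, that is, open subsets of $K$ have open projections on $X$.*

**Assumption A12.** *For every $x$ and every nonempty relatively open $U\subseteq A(x)$, the set $s(x,U)$ contains an arc.*

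Assumption A12 holds if each $A(x)$ is locally path connected and $s(x,\cdot)$ is constant on no nonempty open subset of $A(x)$. Convex subsets of $\mathbb R^d$ are the main examples of such action sets.

The following proposition contains the construction. Its hypothesis concerns only finite trajectories from one compact set.

**Proposition 1.** Assume A11 and A12. Let $0\le v<\infty$, and let $G\subseteq X$ be nonempty and open with compact closure $\bar G$. Suppose that
$$\text{for all }y\in\bar G\text{ and }g>v,\text{ some trajectory from }y\text{ ends in }G\text{ and has negative }g\text{-excess}. \tag{6}$$
Let $W=\{x:R(x)\cap G\ne\emptyset\}$. Then there is $f\in\Pi_{SD}$ such that $s(x,f(x))\in W$ and $J(f,x)\le v$ for every $x\in W$.

We need two lemmas.

**Lemma 4.** Assume A11.

(a) If $h:K\to(-\infty,\infty]$ is upper semi-continuous and bounded below, then so is $x\mapsto\inf_{a\in A(x)}h(x,a)$.

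(b) $X$ is locally compact.

*Proof.* (a) The set $\{x:\inf_ah(x,a)<t\}$ is the projection of the open set $\{h<t\}$.

(b) Given $(x,a)\in K$, the open set $\{w<w(x,a)+1\}$ lies in some $K_j$. Its projection is a neighborhood of $x$ contained in a compact set. □

**Lemma 5.** There are pairwise disjoint $F_\sigma$ sets $Z_{n,m}\subseteq X$, for integers $n\ge1$ and $m\ge0$, each of which meets every arc in $X$.

*Proof.* Embed $X$ in the Hilbert cube and take $\phi$ from Theorem 2. Let $D_{n,m}$ be distinct cosets of $\mathbb Q$ in $\mathbb R$, and put $Z_{n,m}=X\cap\phi^{-1}(D_{n,m})$. The image of an arc under $\phi$ is a nondegenerate interval, so it meets every $D_{n,m}$. □

Membership in $Z_{n,m}$ will tell the policy that it is in block number $n$ and that $m$ steps of this block remain.

*Proof of Proposition 1.*

*Step 1: finite horizon values.* For $k\ge1$ and $m\ge0$, let $V_{k,m}(x)$ be the infimum of the $(v+1/k)$-excesses of the trajectories of length $m$ from $x$ that end in $G$. Thus $V_{k,0}$ is $0$ on $G$ and $\infty$ elsewhere, and
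$$V_{k,m}(x)=\inf_{a\in A(x)}\big\{r_{v+1/k}(x,a)+V_{k,m-1}(s(x,a))\big\}. \tag{7}$$
With $\beta=(v+1)\bar\tau$ we have $V_{k,m}\ge-\beta m$. By Lemma 4(a) and induction, $V_{k,m}$ is upper semi-continuous. The open set $W_m=\{V_{k,m}<\infty\}$ does not depend on $k$. We have $W_0=G$, and $W=\bigcup_{m\ge1}W_m$ by (6).

For each $k$, the open sets $\{V_{k,m}<0\}$, $m\ge1$, cover $\bar G$. By compactness there is $M_k$ such that those with $m\le M_k$ already cover it. Let $k(n)$ be the largest $k\le n$ with $M_k\le\sqrt n$, and let $k(n)=1$ if there is none. Then
$$k(n)\to\infty,\qquad M_{k(n)}\le M_1+\sqrt n. \tag{8}$$

*Step 2: the status of a state.* Assign to each $x\in W$ a pair of positive integers, its *status*, by the following rules.

1. If $x\in Z_{n,m}\cap W_m$ with $m\ge1$, the status is $(n,m)$.
2. If $x\in Z_{n,0}\cap G$, the status is $(n+1,m)$, where $m\ge1$ is least with $V_{k(n+1),m}(x)<0$. Here $m\le M_{k(n+1)}$.
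3. Otherwise the status is $(1,m)$, where $m\ge1$ is least with $x\in W_m$.

The sets $Z_{n,m}$ are disjoint, so the status is a well defined Borel function. A state with status $(n,m)$ always lies in $W_m$.

*Step 3: the policy.* Let $x$ have status $(n,m)$ and write $k=k(n)$. Consider the actions $a\in A(x)$ that satisfy
$$r_{v+1/k}(x,a)+V_{k,m-1}(s(x,a))<V_{k,m}(x)+2^{-n-m}, \tag{9}$$
$$s(x,a)\in Z_{n,m-1}. \tag{10}$$
The set defined by (9) is nonempty by (7), since $V_{k,m}(x)$ is finite. It is open in $A(x)$ by upper semi-continuity. By A12 and Lemma 5, it contains an action satisfying (10).

The actions satisfying both conditions form an $F_\sigma$ subset of the $\sigma$-compact set $A(x)$, hence a $\sigma$-compact set. The set of all such pairs $(x,a)$ is Borel. Theorem 1 gives $f\in\Pi_{SD}$ that satisfies (9) and (10) at every $x\in W$.

*Step 4: the blocks.* If $x$ has status $(n,m)$, then its successor under $f$ lies in $Z_{n,m-1}\cap W_{m-1}\subseteq W$. If $m>1$, the successor has status $(n,m-1)$ by rule 1. If $m=1$, rule 2 applies to it.

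Hence the trajectory from any $x_0\in W$ consists of finite nonempty blocks numbered $n_0,n_0+1,\dots$, and within each block the second component of the status counts down to $1$.

Consider block $n>n_0$, and let $k=k(n)$. It starts at some epoch $t$ with status $(n,m)$, where $m\le M_k$ and $V_{k,m}(x_t)<0$. Summing (9) gives, for $0\le j\le m$,
$$\sum_{i=t}^{t+j-1}r_{v+1/k}(x_i,a_i)+V_{k,m-j}(x_{t+j})<2^{-n}.$$
So the $(v+1/k)$-excess of the whole block is less than $2^{-n}$. That of any initial part of the block is less than $2^{-n}+\beta M_k$.

*Step 5: the average cost.* Let $n_i$ be the number of the block containing epoch $i$. Then $n_i\le n_0+i$ and $n_i\to\infty$. Let $C$ be the total cost of the first block. Since $r_v\le r_{v+1/k}+\bar\tau/k$, Step 4 and (8) give
$$\sum_{i<t}r_v(x_i,a_i)\le C+1+\beta\big(M_1+\sqrt{n_0+t}\big)+\bar\tau\sum_{i<t}\frac1{k(n_i)}.$$
The right side is $o(t)$. Lemma 1(a) yields $J(f,x_0)\le v$. □

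If $J$ is not constant, an action may lead irreversibly to states with a higher optimal cost. The next lemma uses occupation measures to find a set $G$ away from those states.

**Lemma 6.** Assume A1 and A11. Let $v<\infty$ be such that $X_v=\{J\le v\}$ is nonempty and open, and $\inf_{X\setminus X_v}J>v$. Then there is an open set $G$ with compact closure $\bar G\subseteq X_v$ such that, for all $y\in X_v$ and $g>v$, some trajectory from $y$ ends in $G$ and has negative $g$-excess.

*Proof.* Fix $g_0$ with $v<g_0<\inf_{X\setminus X_v}J$. By Lemma 4(b) there are open sets $G_k\uparrow X_v$ whose closures are compact subsets of $X_v$. Say that a trajectory of length $n$ *avoids* a set if $x_0,\dots,x_{n-1}$ lie outside it.

We claim that, for some $k$, every trajectory of finite length at least $k$ that avoids $G_k$ has positive $g_0$-excess. If not, choose a counterexample for each $k$ and apply Lemma 2 to their occupation measures. We obtain a balanced probability measure $\eta$ with $\int c\,d\eta\le g_0\int\tau\,d\eta$. Each $G_j$ is open and is avoided by the $k$th trajectory for $k\ge j$. By weak convergence, $\hat\eta(G_j)=0$ for all $j$, so $\hat\eta(X_v)=0$. Lemmas 3 and 1(a) now give a state $x\notin X_v$ with $J(x)\le g_0$, a contradiction.

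Fix this $k$ and put $G=G_k$. The excess is nonincreasing in $g$, so it suffices to treat $v<g\le g_0$. Every step has $g$-excess at least $-g_0\bar\tau$. By the claim, every finite trajectory avoiding $G$ therefore has $g$-excess at least $-kg_0\bar\tau$.

Let $y\in X_v$. By Lemma 1(b), some trajectory from $y$, say of length $n$, has $g$-excess less than $-(k+1)g_0\bar\tau$. It cannot avoid $G$. Let $i<n$ be the last index with $x_i\in G$. The part from $x_i$ onward has $g$-excess at least $-(k+1)g_0\bar\tau$. So the part ending at $x_i$ has negative $g$-excess. □

We can now state the main result. Let $\gamma(x)$ be the infimum of
$$\frac{\sum_{i<n}c(x_i,a_i)}{\sum_{i<n}\tau(x_i,a_i)}$$
over all trajectories from $x$ of finite length $n\ge1$.

**Theorem 5.** Let the basic assumptions, A11 and A12 hold.

(a) There is $f\in\Pi_{SD}$ with
$$\sup_xJ(f,x)=\sup_xJ(x)=\sup_x\gamma(x).$$
In particular, if $J$ is constant, then $f$ is optimal. Moreover, the following are equivalent:

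- statement (1) holds;
- $J(x)=J^*$ for all $x$;
- $\gamma(x)\le J^*$ for all $x$.

(b) Assume also A1, so that $c$ is continuous. Suppose that $J$ is upper semi-continuous and that no finite value of $J$ is a limit of strictly larger values of $J$. The latter holds, for instance, if $J$ takes finitely many values. Then there is $f\in\Pi_{SD}$ with $J(f,x)=J(x)$ for every $x\in X$.

*Proof.* We first prove (a). Lemma 1(b) gives $\gamma\le J$. Put $v=\sup\gamma$. It suffices to find $f$ with $J(f,\cdot)\le v$, and we may assume $v<\infty$.

Choose $K_j\supseteq\{w\le(v+2)\bar\tau\}$. By Lemma 4(b), the compact set $s(K_j)$ lies in an open set $G$ with compact closure. Let $y\in X$ and $v<g\le v+1$. Since $\gamma(y)<g$, some trajectory from $y$ has negative $g$-excess. Stop it when its excess first becomes negative. The last pair has $c<g\tau$, so it lies in $K_j$, and the stopped trajectory ends in $G$.

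Thus (6) holds and $W=X$. Proposition 1 provides $f$. The remaining claims follow from $\gamma\le J$ and $J^*\le J(x)\le J(f,x)\le\sup\gamma$.

Next we prove (b). For each finite value $v$ of $J$, some interval $(v,v+\epsilon_v)$ contains no value of $J$. These intervals are disjoint, so there are countably many values. The set $X_v=\{J<v+\epsilon_v\}$ is open, so Lemma 6 applies and gives a set $G^v$ that satisfies (6).

Proposition 1 gives a policy $f_v$ and the set $W^v$ of states from which $G^v$ is reachable. By Lemma 6, $X_v\subseteq W^v$. Conversely, $J\le J(f_v,\cdot)\le v$ on $W^v$. Hence $W^v=X_v$, which has two consequences:

1. The policy $f_v$ keeps the state in $X_v$.
2. Every state that has a successor in $X_v$ belongs to $X_v$.

Let $f=f_v$ on the Borel set $\{J=v\}$, and let $f$ be any Borel selector on $\{J=\infty\}$. Then $f\in\Pi_{SD}$.

Suppose $J(x)=v<\infty$, and let $v'=J(s(x,f(x)))$. The first consequence gives $v'\le v$. The second, applied to $X_{v'}$, gives $v\le v'$. So the trajectory of $f$ from $x$ stays in $\{J=v\}$ and coincides with that of $f_v$. Therefore $J(f,x)\le v=J(x)$. At states with $J(x)=\infty$ there is nothing to prove. □

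### 4.3 Examples

Let $\mathbb T=\mathbb R^2/\mathbb Z^2$, and let $d(\theta)$ be the distance from $\theta\in\mathbb T$ to $0$. Put $\omega=(\sqrt2,\sqrt3)/10$, and let $\ell\subseteq\mathbb T$ be the image of the line $\mathbb R\omega$, which is a null set. By Weyl's theorem, every sequence $\theta+n\omega$ is equidistributed. In all the examples $\tau\equiv1$, $K$ is compact, and Assumptions A1–A8 of Klabjan and Adelman hold.

The first example shows that Theorem 5 goes beyond both Theorem 4 and the optimality inequality.

**Example 1.** Let $X=\mathbb T$, $A(\theta)=[0,1]$, $s(\theta,a)=\theta+a\omega$ and $c(\theta,a)=d(\theta)$. Assumptions A11 and A12 hold. One can move until $d$ is as small as desired and then stop, so $J\equiv0=J^*$. By Theorem 5(a), statement (1) holds.

The only optimal solution of (2) is the unit mass at $(0,0)$, and $0\notin R(\theta)$ for $\theta\notin\ell$. So (4) fails.

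Moreover, no trajectory from $\theta\notin\ell$ has $d(\theta_n)\to0$. Otherwise, for large $n$, lift $\theta_n$ to $\tilde\theta_n\in\mathbb R^2$ with $|\tilde\theta_n|<1/4$. Since $|\omega|<1/4$, the integer vector $\tilde\theta_{n+1}-\tilde\theta_n-a_n\omega$ vanishes. The lifts then lie on one line parallel to $\omega$ and converge to $0$, which forces $\theta\in\ell$.

Thus every infinite trajectory from $\theta\notin\ell$ has infinite total cost. It follows that the inequality
$$u(x)\ge\inf_{a\in A(x)}\{c(x,a)-J^*\tau(x,a)+u(s(x,a))\},\qquad x\in X,$$
has no finite solution that is bounded below. Indeed, choosing a $2^{-n}$-minimizer at epoch $n$ would give a finite total cost.

For a multichain variant, add a state coordinate $z\in[0,1]$ and a control $b\in[0,1]$. Let the next value of $z$ be $\max\{z^2,b\}$ and let the cost be $d(\theta)+z$. Then $J=1_{\{z=1\}}$, and Theorem 5(b) applies.

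The second example shows that A12, each half of A11, and each hypothesis on $J$ in Theorem 5(b) cannot be omitted.

**Example 2.** In each modification of Example 1 below, exactly one of these hypotheses fails, and no $f\in\Pi_{SD}$ is optimal. We start from $\theta\notin\ell$, so that $d(\theta_n)>0$ for all $n$.

(a) *A12 fails.* Let $A(\theta)=\{0,1\}$. Still $J\equiv0$. A stationary deterministic policy either stops forever at some $\theta_n$, with average cost $d(\theta_n)>0$, or always moves, with average cost $\int_{\mathbb T}d>0$. This is a compact version of a classical example, see Ross (1983).

(b) *The cost is not upper semi-continuous.* Let $c=d(\theta)+1_{\{a>0\}}$. Again $J\equiv0$. A stationary deterministic policy either stops forever or pays at least $1$ at every epoch.

(c) *The action sets are not lower semi-continuous.* Take states $(\theta,z)\in\mathbb T\times[0,1]$ and actions $(a,e)\in[0,1]\times\{0,1\}$, where $e=0$ is admissible only if $z=0$. The next state is $(\theta+a\omega,a)$ and the cost is $d(\theta)+e$. Then $J\equiv0$. If $z_n=z_{n+1}=0$, the two states coincide, and a stationary deterministic policy stays there forever. If this never happens, the average cost is at least $1/2$.

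(d) *One hypothesis on $J$ fails.* Take states $(\theta,z)\in\mathbb T\times[0,1]$, actions $a\in[0,1]$, cost $d(\theta)+z$, and next state
$$\big(\theta+a\omega,\ \min\{1,\lambda z+a(1-a)\}\big).$$
For $\lambda=1$ we get $J=z$, which is continuous but has values that are limits of larger values. For $\lambda=2$ we get $J=1_{\{z>0\}}$, which has two values but is not upper semi-continuous. In both cases an optimal trajectory from $(\theta,0)$ can use only the actions $0$ and $1$, and the argument of (a) applies.
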